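\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\def\tr{{\rm tr}}
\def\Cov{{\rm Cov}}
\def\R{{\mathbb R}}
\def\one{{\bf 1}}
\def\Nc{{\cal N}}
\def\Fc{{\cal F}}
\def\Ic{{\cal I}}
\def\qh{{\widehat q}}
\def\qb{{\bar q}}
\def\Hb{{\bar H}}
\def\psih{{\widehat\psi}}
\def\psit{{\widetilde\psi}}
\def\pen{{\rm pen}}

\begin{document}
\title{Sub-Gaussian Estimating Equations for Variance Components in Linear Mixed Models under Bounded Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic estimating equations for variance components remain unbiased without normality, but under four moments their error at confidence level $1-\delta$ can grow like $\delta^{-1/2}$ instead of $\sqrt{\log(1/\delta)}$.
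We show how to remove this loss.
Assuming that the random effects and errors are independent, have bounded dimension and have fourth moments below known bounds, we replace any translation-invariant quadratic form by a statistic that estimates its expectation with sub-Gaussian error at all confidence levels.
The constant does not depend on the design, so crossed and dense designs without independent replicates are covered.
The bound also survives arbitrary corruption of a limited number of effects and errors.
For linear covariance structures, this yields a sub-Gaussian version of each nonsingular system of unbiased quadratic equations with fixed weights.
For a fixed number of scalar variance components, given a kurtosis bound and a very wide parameter range, a REML-type version attains the normal-theory deviation bound up to a constant, provided that $\log(1/\delta)$ is at most a small multiple of an effective rank of the design.
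A lower bound of the same order holds for translation-invariant estimators under normality.
Our constants are large and are not optimized.
\end{abstract}

\section{Introduction}

Variance components determine the amount of shrinkage in small area estimation, the heterogeneity in meta-analysis and the heritability in genetics.
Most of their standard estimators equate quadratic forms of residuals to their expectations; see Rao and Kleffe (1988).
Kubokawa, Sugasawa, Tamae and Chaudhuri (2021) placed the restricted maximum likelihood (REML) estimator and the estimators of Fay and Herriot (1979) and Prasad and Rao (1990) in one class of unbiased estimating equations.
They obtained the asymptotic covariance matrices and second-order biases in this class in terms of second and fourth moments, without normality.

The question behind the present paper is whether four moments also permit the finite-sample accuracy that is available under normality.
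With normal effects, the error of a regular quadratic estimator at confidence level $1-\delta$ is of the order of $\sqrt{\log(1/\delta)}$ standard errors.
With four moments it can be of the order of $\delta^{-1/2}$ standard errors, even in the balanced Fay-Herriot model.

For independent observations, the remedy is known.
Truncation and the median of means give sub-Gaussian estimators of means and variances (Catoni, 2012; Devroye, Lerasle, Lugosi and Oliveira, 2016; Lugosi and Mendelson, 2019) and of covariance matrices (Mendelson and Zhivotovskiy, 2020; Oliveira and Rico, 2024).
These methods can be applied to independent clusters, but they do not extend directly to a general mixed model.
The variables that should be truncated are not observed, one large effect may enter every observation, and independent blocks need not exist.
For instance, let $y=Zv+\varepsilon$ with a generic $N\times m$ matrix $Z$ and $m\ge N-1$.
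A nonzero linear function of $y$ misses at most $N-1$ of the $N+m$ effects and errors, so any two such functions have one in common.

For mixed models, the closest result known to us is that of Dicker and Erdogdu (2017).
They proved exponential bounds for the maximum likelihood estimator in a two-component model, assuming sub-Gaussian effects and errors.
Jiang (1996) gave the asymptotic theory of REML without normality, Gao and Owen (2017) computed variances of moment estimators in crossed designs, and Ekvall and Bottai (2025) obtained finite-sample approximations for score statistics in normal models.
Robust estimators were proposed by Richardson and Welsh (1995) and Agostinelli and Yohai (2016), among others.
We know of no sub-Gaussian bound for general designs under moment conditions alone.

Our main result supplies such a bound.
Suppose that the effects and errors are independent and of bounded dimension, and that upper bounds on their fourth moments are known.
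Then the expectation of every translation-invariant quadratic form has a sub-Gaussian estimator.
Its variance factor is a constant multiple of the normal-theory variance of the form, evaluated at the moment bounds.
No condition is placed on balance, sparsity, leverage, or the numbers of fixed and random effects.
The idea is to treat randomly chosen random effects as fixed, and to take a soft minimum of the resulting residual sums of squares.
Substituting this statistic into the estimating equations gives sub-Gaussian estimators of linear covariance parameters.
For scalar variance components, under a condition on an effective rank, the moment bounds can be replaced by a kurtosis bound and a very wide parameter range.
The error is then of the optimal order in the norm of the REML information at the true parameter.

Section \ref{sec:main} states the general results and the construction.
Section \ref{sec:est} treats the REML-type estimator, lower bounds and some standard models.
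Computation and limitations are discussed in Section \ref{sec:comp}.
The Appendix contains the proofs.

\section{Sub-Gaussian Estimating Equations for Variance Components}
\label{sec:main}

\subsection{Settings and quadratic estimating equations}

We list the random effects and the errors together and write the model as
\begin{equation}
y=X\beta+\sum_{j=1}^M Z_j\xi_j ,
\label{eqn:model}
\end{equation}
where $y\in\R^N$, $X$ is a known $N\times p$ matrix of rank $p<N$, and the $Z_j$ are known $N\times d$ matrices.
The latent vectors $\xi_1,\ldots,\xi_M\in\R^d$ are independent with mean zero, and their distributions may all differ.
Shorter vectors are padded with zeros.
Thus $d=1$ for the usual variance components models, and $d=2$ for correlated random intercepts and slopes.
Put $\Sigma=\Cov(y)$ and $n=N-p$.
A statistic is translation invariant if it is unchanged by $y\mapsto y+X\beta'$.
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.
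Inequalities between symmetric matrices refer to the nonnegative definite order, and those between vectors are coordinatewise.

The moment condition of this section is the following.

\medskip
(M)\ \ $E|\xi_j|^4\le\nu_j^2$ for known positive numbers $\nu_j$, and $\Sigma_0=\sum_j\nu_jZ_jZ_j^\top$ is nonsingular.

\medskip\noindent
It implies $\Sigma\le\Sigma_0$.
For a symmetric matrix $C$, put $\|C\|_0^2=\tr(C\Sigma_0C\Sigma_0)$.

Suppose that $\Sigma=\Sigma(\psi)$ for a parameter $\psi\in\R^k$, and let $\Sigma_{(a)}=\partial\Sigma/\partial\psi_a$.
Take a matrix $L$ with $LX=I$ and symmetric weights $W_a$, and put $Q=I-XL$.
The equations of Kubokawa et al.\ (2021) are
\begin{equation}
y^\top C_ay-\tr\{C_a\Sigma(\psi)\}=0,\qquad C_a=Q^\top W_aQ,\quad a=1,\ldots,k .
\label{eqn:ee}
\end{equation}
Note that $C_aX=0$.

Our bounds also cover corrupted data.
For $s\ge1$, let
$$
\Nc_s(y)=\Big\{y+\sum_{j\in O}Z_j\zeta_j:\ \zeta_j\in\R^d,\ O\subset\{1,\ldots,M\},\ |O|\log(eM/|O|)\le s\Big\},
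$$
where the empty set is allowed, so that $y\in\Nc_s(y)$.
These are the data sets obtained by arbitrarily changing $|O|$ of the effects and errors.

\subsection{Sub-Gaussian versions of quadratic forms and equations}

\begin{thm}
\label{thm:1}
Assume {\rm (M)}, and let $C$ be symmetric with $CX=0$.
There is a translation-invariant statistic $\qh_C$, determined by $C$, $X$, the $Z_j$ and the $\nu_j$, with the following property.
For every $s\ge1$, with probability at least $1-e^{-s}$,
$$
|\qh_C(y')-\tr(C\Sigma)|\le K_0\,d\,\|C\|_0\sqrt s\qquad\text{for all }y'\in\Nc_s(y).
$$
Here $K_0$ is an absolute constant, which may be taken as $14000$.
\end{thm}

If $y$ is normal with covariance matrix $\Sigma_0$, then $y^\top Cy$ has variance $2\|C\|_0^2$.
Thus $\qh_C$ satisfies, under four moments, the type of bound that the Hanson-Wright inequality gives for $y^\top Cy$ under sub-Gaussian effects (Rudelson and Vershynin, 2013).
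The term linear in $s$ in that inequality is not needed here, because the bound $\Sigma\le\Sigma_0$ is known.
The same statistic works for all $s$.

We now apply the theorem to (\ref{eqn:ee}).
Let $\Sigma(\psi)$ be affine in $\psi$, where $\psi$ ranges over a closed set $\Psi\subset\R^k$.
Fix $L$ and the $W_a$, for example by evaluating them at a working value of $\psi$.
Define
$$
(A)_{ab}=\tr(C_a\Sigma_{(b)}),\qquad (B)_{ab}=\tr(C_a\Sigma_0C_b\Sigma_0),
$$
and suppose that $A$ and $B$ are nonsingular.
Let ${\cal A}$ be a $1/2$-net of the unit sphere of $\R^k$ with at most $5^k$ points, and put $C(\alpha)=\sum_a(B^{-1/2}\alpha)_aC_a$.
Since $\qh_C$ is not linear in $C$, we solve the equations in the following minimax sense, breaking ties lexicographically:
\begin{equation}
\psih\in\arg\min_{\psi'\in\Psi}\ \max_{\alpha\in{\cal A}}\big|\qh_{C(\alpha)}-\tr\{C(\alpha)\Sigma(\psi')\}\big| .
\label{eqn:see}
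\end{equation}

\begin{thm}
\label{thm:2}
Assume {\rm (M)}, that $\Sigma(\psi)$ is affine, and that $A$ and $B$ are nonsingular.
Put $V=A^{-1}B(A^{-1})^\top$.
For every $s\ge1$, each of the following bounds holds with probability at least $1-e^{-s}$, simultaneously for all data in $\Nc_s(y)$.

{\rm (a)}\ The estimator $(\ref{eqn:see})$ satisfies
$$
\{(\psih-\psi)^\top V^{-1}(\psih-\psi)\}^{1/2}\le4K_0d\sqrt{s+2k}.
$$

{\rm (b)}\ Fix $\alpha\in\R^k$ and let $C=\sum_a(\alpha^\top A^{-1})_aC_a$.
Then $\qh_C-\tr\{C\Sigma(0)\}$ estimates $\alpha^\top\psi$ with error at most $K_0d(s\,\alpha^\top V\alpha)^{1/2}$.
\end{thm}

The matrix $2V$ is the finite-sample form, evaluated at $\Sigma_0$, of the normal-theory covariance matrix in Theorem 2.1 of Kubokawa et al.\ (2021).
The elements of $\psi$ may be estimable at different rates, and the number $k$ of parameters is arbitrary.

\subsection{Construction of the statistic}
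\label{sec:con}

Choose an $N\times n$ matrix $\Gamma$ with $\Gamma^\top X=0$ and $\Gamma^\top\Sigma_0\Gamma=I_n$.
Put $u=\Gamma^\top y$, $z_j=\nu_j^{1/2}\Gamma^\top Z_j$ and $\eta_j=\nu_j^{-1/2}\xi_j$.
Then
\begin{equation}
u=\sum_jz_j\eta_j,\qquad \sum_jz_jz_j^\top=I_n,\qquad E|\eta_j|^4\le1,\qquad \Omega:=\Cov(u)\le I_n .
\label{eqn:white}
\end{equation}
We write $\Nc_s(u)=\Gamma^\top\Nc_s(y)$.
A nonzero symmetric $C$ with $CX=0$ has the form $C=\|C\|_0\,\Gamma S\Gamma^\top$ with $\|S\|_F=1$.
It therefore suffices to estimate $\tr(S\Omega)$.

\medskip
{\bf Step 1: random effects treated as fixed.}\ \
Let $c=1/(200d)$ and $s\ge1$, and let $H$ satisfy
\begin{equation}
H\ge0,\qquad \|H\|\le c,\qquad \|H\|_F^2\le s .
\label{eqn:H}
\end{equation}
For $0<t<c$, let $\Pi_t$ be the projection onto the eigenspaces of $H$ with eigenvalues above $t$, so that $H=\int_0^c\Pi_t\,dt$.
Put
$$
\ell_j(t)=\|\Pi_tz_j\|^2,\qquad \pi_j(t)=\frac{\ell_j(t)+\min(1,s/M)}{8d}.
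$$
Let $U=(U_1,\ldots,U_M)$ be uniform on $[0,1]^M$ and independent of the data, and let $\Fc_t(U)=\{j:U_j<\pi_j(t)\}$.
Let $R_t(U)$ be the orthogonal projection onto
$$
\{x\in\R^n:\ \Pi_tx=x,\ z_j^\top x=0\text{ for all }j\in\Fc_t(U)\}.
$$
Then $u^\top R_t(U)u$ is the residual sum of squares of $\Pi_tu$ when the effects in $\Fc_t(U)$ are fitted by ordinary least squares.
With $E_U$ denoting expectation over $U$, define
\begin{equation}
H(U)=\int_0^cR_t(U)\,dt,\qquad \Hb=E_UH(U),\qquad \Lambda_{H,s}(u)=-\log E_U\,e^{-u^\top H(U)u}.
\label{eqn:Lam}
\end{equation}
If $u$ has the scalar $\eta_j$ as its coordinates and $H=\theta I$, then $\Lambda_{H,s}=-\sum_j\log\{\pi+(1-\pi)e^{-\theta\eta_j^2}\}$ for a constant $\pi$.
This is a sum of smoothly truncated squares, in the spirit of Catoni (2012).
The next proposition, which is the core of the paper, shows that $\Lambda_{H,s}$ behaves like such a sum in every design.

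\begin{prp}
\label{prp:core}
Assume $(\ref{eqn:white})$ and $(\ref{eqn:H})$, and put $\Lambda=\Lambda_{H,s}$ and $\qb=\tr(\Hb\Omega)$.

{\rm (a)}\ $0\le\Hb\le H$ and $\|H-\Hb\|_F^2\le s/7$.

{\rm (b)}\ $E\,E_U\exp\{-\theta u^\top H(U)u\}\le\exp(-\theta\qb+15\theta^2ds)$ for $\theta=1,2$.

{\rm (c)}\ $E\exp\{\Lambda(u)/2\}\le\exp(\qb/2+134ds)$.

{\rm (d)}\ $|\Lambda(u')-\Lambda(u)|\le4ds$ for all $u'\in\Nc_s(u)$.
\end{prp}

By (b) with $\theta=1$, (c) and Markov's inequality, with probability at least $1-2e^{-s}$,
\begin{equation}
-16ds\le\Lambda(u)-\qb\le270ds .
\label{eqn:dev}
\end{equation}

{\bf Step 2: removal of the bias.}\ \
The statistic $\Lambda$ estimates $\tr(\Hb\Omega)$ and not $\tr(H\Omega)$, so we repeat the construction on the remainder.
Let $S\ge0$ and $\|S\|_F\le1$.
Put $S_0=S$, $s_i=s+i$ and $\theta_i=2^i\sqrt{s_i}$.
Let $H_i$ be obtained from $\theta_iS_i$ by replacing the eigenvalues above $c$ with zero, and define
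$$
S_{i+1}=\frac{H_i-\Hb_i}{\theta_i},\qquad \qh_{S,s}=\sum_{i=0}^{i_*}\frac{\Lambda_{H_i,s_i}(u)}{\theta_i},\qquad i_*=\lceil\log_2n\rceil .
$$
By induction and Proposition \ref{prp:core}(a), $S_i\ge0$ and $\|S_i\|_F\le2^{-i}$, so that $(H_i,s_i)$ satisfies (\ref{eqn:H}).
For a general $S$ with positive and negative parts $S_\pm$, put $\qh_{S,s}=\qh_{S_+,s}-\qh_{S_-,s}$.

\medskip
{\bf Step 3: all confidence levels.}\ \
Let $\Ic_l$ be the closed interval with center $\qh_{S,l}$ and half-length $3000d\sqrt l$ for $l=1,\ldots,n-1$, and let $\Ic_n=[-\sqrt n,\sqrt n]$.
Take the smallest $l$ for which $\Ic_l\cap\cdots\cap\Ic_n$ is nonempty.
Define $\qh_C$ as $\|C\|_0$ times the midpoint of this intersection.

\medskip
Several ingredients have known origins.
Drawing random subsets so that some of them avoid all outliers goes back at least to Fischler and Bolles (1981).
Step 3 is the device of Devroye et al.\ (2016, Section 4.2), and the net in (\ref{eqn:see}) is standard in mean estimation (Lugosi and Mendelson, 2019).
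The proof of Proposition \ref{prp:core}(c) uses a change of measure as in PAC-Bayesian arguments (Audibert and Catoni, 2011), Maurey's random sparsification (Pisier, 1981), and a Riccati recursion of the kind used for exponential-quadratic costs (Jacobson, 1973).

\section{Specific Estimators and Their Finite-Sample Properties}
\label{sec:est}

\subsection{The REML-type estimator}

This section concerns scalar variance components.

\medskip
(V)\ \ In (\ref{eqn:model}), $d=1$ and the $\xi_j$ are divided into groups $a=0,\ldots,k$.
The variables in group $a\ge1$ have unknown variance $\psi_a\ge0$, and those in group $0$, which may be empty, have variance one.
Moreover, $E\xi_j^4\le\kappa(E\xi_j^2)^2$ for a known $\kappa\ge1$.

\medskip\noindent
In the notation of Kubokawa et al.\ (2021), one may take any $\kappa\ge3+\max(K_e,K_v)$.
Whenever $\Sigma=\Sigma(\phi)$ is nonsingular, define
\begin{gather*}
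P(\phi)=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1},\\
(F(\phi))_{ab}=\tr\{P(\phi)\Sigma_{(a)}P(\phi)\Sigma_{(b)}\},\qquad \|h\|_\phi^2=h^\top F(\phi)h .
\end{gather*}
Thus $F(\phi)/2$ is the information matrix of the restricted normal likelihood.
As part of (V), we assume that $\Sigma(\one)$ and $F(\one)$ are nonsingular, where $\one=(1,\ldots,1)^\top$.

If $\psi\le\phi$ for a given $\phi\in(0,\infty)^k$, then (M) holds with $\Sigma_0=\sqrt\kappa\,\Sigma(\phi)$.
Theorem \ref{thm:2} can then be applied to the REML, Fay-Herriot and Prasad-Rao weights
$$
\Sigma^{-1}\Sigma_{(a)}\Sigma^{-1},\qquad (\Sigma^{-1}\Sigma_{(a)}+\Sigma_{(a)}\Sigma^{-1})/2,\qquad \Sigma_{(a)},
$$
evaluated at $\phi$.
For the first choice with generalized least squares, $C_a=P(\phi)\Sigma_{(a)}P(\phi)$, $A=F(\phi)$ and $B=\kappa F(\phi)$.
Denote the corresponding estimator (\ref{eqn:see}), with $\Psi=[0,\infty)^k$, by $\psih^\phi$.
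In every design, for all $\psi\le\phi$ and $s\ge1$, with probability at least $1-e^{-s}$,
\begin{equation}
\|\psih^\phi(y')-\psi\|_\phi\le4K_0\sqrt{\kappa(s+2k)}\qquad\text{for all }y'\in\Nc_s(y).
\label{eqn:phi}
\end{equation}

This bound is weak when $\phi$ is much larger than $\psi$.
We therefore shrink $\phi$ iteratively, in a way that resembles the iterated minimum norm quadratic method (Rao and Kleffe, 1988) and the recursive preconditioning of Kamath, Li, Singhal and Ullman (2019).
Let $\rho(\cdot)$ denote the spectral radius.
For $x\in(0,\infty)^k$, let $\phi_a(x)$ be the smallest integer power of two that is at least $2/\rho\{P(x)\Sigma_{(a)}\}$.
Fix $\lambda\ge3$ and $i^*=\lceil2\log_2\lambda\rceil$, and define
\begin{equation}
x_0=\lambda\one,\qquad x_{i+1}=\psih^{\phi(x_i)}+2^{-i-1}\lambda\one,\qquad \psih^{\rm SG}=\psih^{\phi(x_{i^*})}.
\label{eqn:SG}
\end{equation}
The estimator depends only on the design, $\kappa$ and $\lambda$.
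We study it on
$$
\Psi_\lambda=\{\psi\in[0,\lambda]^k:\ \Sigma(\psi)\ge\lambda^{-1}\Sigma(\one)\},
$$
which contains $[1/\lambda,\lambda]^k$ and may contain points with vanishing components.
Define the effective rank
$$
r(\psi)=\inf_{\epsilon>0}\ \inf_{h\ne0}\ \frac{\|h\|^2_{\psi+\epsilon\one}}{\rho\{P(\psi+\epsilon\one)\sum_ah_a\Sigma_{(a)}\}^2}.
$$
The numerator is the sum of the squared eigenvalues of the matrix in the denominator.
Ratios of this type also govern the normal approximation of quadratic forms (Dicker and Erdogdu, 2017; Ekvall and Bottai, 2025).

\begin{thm}
\label{thm:3}
Assume {\rm (V)}.
There is a constant $K$, depending only on $k$ and $\kappa$, such that the following hold whenever $\psi\in\Psi_\lambda$, $s\ge1$ and
\begin{equation}
K(s+\log\log\lambda)\le r(\psi).
\label{eqn:cond}
\end{equation}

{\rm (a)}\ With probability at least $1-e^{-s}$, $\|\psih^{\rm SG}(y')-\psi\|_\psi\le K\sqrt s$ for all $y'\in\Nc_s(y)$.

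{\rm (b)}\ Given $s$ and any estimator $\psit$, one can construct an estimator $\psi^\dagger$ that satisfies {\rm (a)} for this $s$, with a larger constant depending only on $k$ and $\kappa$, and for which
$$
\Pr(\psi^\dagger\ne\psit)\le e^{-s}+\Pr(\|\psit-\psi\|_\psi>\sqrt s).
$$
\end{thm}

Part (a) gives $|\alpha^\top(\psih^{\rm SG}-\psi)|\le K\{s\,\alpha^\top F(\psi)^{-1}\alpha\}^{1/2}$ for all $\alpha$ at once.
The range $\lambda$ does not enter this bound, and (\ref{eqn:cond}) allows $\lambda$ to be doubly exponential in the effective rank.
In part (b), let $\psit$ be the ordinary REML estimator, suppose that $\|\psit-\psi\|_\psi=O_p(1)$, and let $s\to\infty$ subject to (\ref{eqn:cond}).
Then $\psi^\dagger$ equals REML with probability tending to one, so the exponential guarantee leaves the limiting distribution unchanged.

\subsection{Lower bounds}

Part (a) below shows that the order in Theorem \ref{thm:3} cannot be improved at interior points, even for normal data.
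Part (b) adapts an example of Catoni (2012) to show that the quadratic equations do not attain this order.

\begin{prp}
\label{prp:low}
{\rm (a)}\ Assume {\rm (V)} with normal $\xi_j$.
Let $\psi\in(0,\infty)^k$, $\alpha\ne0$ and $s\ge3$, and put $\sigma^2=\alpha^\top F(\psi)^{-1}\alpha$ and $h=\sqrt s\,F(\psi)^{-1}\alpha/\sigma$.
Suppose that $|h_a|\le\psi_a/2$ for all $a$.
Then, at one of the parameter values $\psi$ and $\psi+h$, any translation-invariant estimator of the linear combination with coefficients $\alpha$ has error at least $\sigma\sqrt s/2$ with probability greater than $e^{-s}$.

{\rm (b)}\ Let $y_i=v_i+\varepsilon_i$, $i=1,\ldots,m$, with standard normal errors and no covariates.
With each of the three weights above, $(\ref{eqn:ee})$ gives $\psit_1=m^{-1}\sum_iy_i^2-1$.
For every $m$ and $0<\delta\le10^{-4}$, there is a symmetric distribution of the $v_i$ with variance $\psi_1=1$ and fourth moment at most $2$ such that
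$$
\Pr\{\psit_1-\psi_1\ge(32m\delta)^{-1/2}\}\ge\delta .
$$
\end{prp}

\subsection{The effective rank in some standard models}

We first take the Fay-Herriot model, in which $N=m$ and $\Sigma=\psi_1I_m+{\rm diag}(D_1,\ldots,D_m)$ with known $D_i>0$.

\begin{prp}
\label{prp:FH}
In the Fay-Herriot model, $r(\psi_1)\ge(m-p)(D_{\min}/D_{\max})^2$ for all $\psi_1\ge0$.
Also, $\Psi_\lambda=[0,\lambda]$ if $\lambda\ge1+1/D_{\min}$.
\end{prp}

Under (\ref{eqn:cond}), Theorem \ref{thm:3} therefore gives $|\psih_1^{\rm SG}-\psi_1|\le K[s/\tr\{P(\psi_1)^2\}]^{1/2}$, including at $\psi_1=0$.

We next take $\Sigma=\psi_1ZZ^\top+\psi_2I_N$ with an $N\times m$ matrix $Z$.
Let $\gamma_1\ge\cdots\ge\gamma_n$ be the eigenvalues of the compression of $ZZ^\top$ to the orthogonal complement of the columns of $X$.

\begin{prp}
\label{prp:two}
Let $1\le l\le n/2$ and $l'=n+1-l$, and suppose that $\gamma_l>\gamma_{l'}$.
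Then, for all $\psi\ge0$, with the convention $0/0=1$,
$$
r(\psi)\ge\frac{l\varrho^2}{9},\qquad \varrho=\frac{\gamma_l-\gamma_{l'}}{\gamma_1}\cdot\frac{\gamma_n}{\gamma_{l'}} .
$$
In particular, in the nested error regression model with cluster sizes $n_1,\ldots,n_m$ and $p<\min(m,N-m)$,
$$
r(\psi)\ge\{\min(m,N-m)-p\}(n_{\min}/n_{\max})^2/9 .
$$
\end{prp}

The proposition covers dense designs as well.
Suppose that $Z$ has independent $N(0,1/m)$ entries, $p=o(N)$, and $m/N$ tends to a finite positive limit other than one.
The Marchenko-Pastur law and the convergence of the extreme eigenvalues (Bai and Silverstein, 2010) then show that $\inf_\psi r(\psi)$ is of order $N$ with probability tending to one.
Finally, consider the complete $m_1\times m_2$ crossed design with an intercept, row effects, column effects and errors.
The three covariance components have common eigenspaces of dimensions $m_1-1$, $m_2-1$ and $(m_1-1)(m_2-1)$ on the contrasts, and hence $r(\psi)\ge\min(m_1,m_2)-1$.

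\section{Computation and Remarks}
\label{sec:comp}

The expectation in (\ref{eqn:Lam}) runs over exponentially many subsets, but it can be simulated.

\begin{prp}
\label{prp:MC}
Assume the conditions of Theorem $\ref{thm:1}$, and fix $d$ and $\delta=e^{-s}$ with $s\ge1$.
There is a randomized statistic that, for uncorrupted data, estimates $\tr(C\Sigma)$ within $K_0d\|C\|_0\sqrt s$ with probability at least $1-\delta$.
The number of uniform draws, elementary operations and eigendecompositions that it requires is polynomial in $N$, $M$ and $1/\delta$.
\end{prp}

The degree of this polynomial, like $K_0$, is far too large for practical use.
The results establish what accuracy is possible, and we make no claim about numerical performance.
We have not obtained the sharp constant in front of $\sqrt s$, and we do not claim that the logarithm in the definition of $\Nc_s$ is necessary in each design.
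Our proofs use the independence of the $\xi_j$, and Theorems \ref{thm:2} and \ref{thm:3} do not cover covariance matrices that are nonlinear in $\psi$.

\appendix
\section{Proofs}

\subsection{A preliminary lemma}

It is a known phenomenon that four moments control the lower tails of nonnegative quadratic statistics; see Oliveira (2016) for sample covariance matrices.
We prove the version that we need.
It uses the Gaussian concentration inequality: if $g$ is standard normal and $f$ has Lipschitz constant $a$, then $\Pr\{|f(g)-Ef(g)|>x\}\le2e^{-x^2/(2a^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).

\begin{lem}
\label{lem:1}
Assume $(\ref{eqn:white})$.
If $D\ge0$ and $\|D\|\le1/100$, then
$$
Ee^{-u^\top Du}\le\sqrt2\exp\{-\tr(D\Omega)+14d\|D\|_F^2\}.
$$
\end{lem}

{\bf Proof}.\ \
Let $\varphi_j$ and $\Omega_j$ be the characteristic function and the covariance matrix of $\eta_j$, and let $\eta_j'$ be an independent copy.
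We have $\cos t\le1-t^2/2+t^4/24$ and $E\{x^\top(\eta_j-\eta_j')\}^4\le8|x|^4$.
Hence
$$
|\varphi_j(x)|^2=E\cos\{x^\top(\eta_j-\eta_j')\}\le1-x^\top\Omega_jx+|x|^4/3 .
$$
Together with $|\varphi_j|\le1$ and $\Omega_j\le I$, this gives
$$
|\varphi_j(x)|\le\exp\{-x^\top\Omega_jx/2+\min(|x|^2,|x|^4)/2\}.
$$
Let $g\sim N(0,I_n)$, $g_j=\sqrt2z_j^\top D^{1/2}g$ and $f(g)=\{\sum_j\min(|g_j|^2,|g_j|^4)\}^{1/2}$.
Since $e^{-u^\top Du}=E_g\exp(\sqrt{-1}\sum_jg_j^\top\eta_j)$, independence and the Cauchy-Schwarz inequality yield
\begin{align*}
Ee^{-u^\top Du}&\le E_g\exp\{-g^\top D^{1/2}\Omega D^{1/2}g+f^2/2\}\\
&\le\det(I+4D^{1/2}\Omega D^{1/2})^{-1/4}\,(Ee^{f^2})^{1/2}.
\end{align*}
By $\log(1+t)\ge t-t^2/2$, the determinant factor is at most $\exp\{-\tr(D\Omega)+2\|D\|_F^2\}$.
Next,
$$
Ef^2\le\sum_jE|g_j|^4\le12\sum_j\{\tr(z_j^\top Dz_j)\}^2\le12d\sum_{i,j}\|z_i^\top Dz_j\|_F^2=12d\|D\|_F^2 .
$$
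The function $\min(t,t^2)$ is $2$-Lipschitz on $[0,\infty)$, and $\sum_j|g_j|^2=2g^\top Dg$.
So the squared Lipschitz constant of $f$ is at most $8\|D\|\le0.08$, and $\Pr\{(f-Ef)^2>t\}\le2e^{-6.25t}$.
Integration gives $Ee^{2(f-Ef)^2}\le1+4/4.25<2$.
Therefore $Ee^{f^2}\le2e^{2(Ef)^2}\le2\exp(24d\|D\|_F^2)$, and the lemma follows.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prp:core}(a), (b) and (d)}

The functions $\ell_j$ are nonincreasing with values in $[0,1]$, and $\sum_j\ell_j(t)\le\tr(\Pi_t)$.
Hence the numbers $\mu_j=\int_0^c2t\ell_j(t)\,dt$ satisfy
\begin{equation}
\mu_j\le1,\qquad \sum_j\mu_j\le\|H\|_F^2\le s,\qquad \ell_j(t)\le\mu_j/t^2 .
\label{eqn:mu}
\end{equation}
The set $\{t:j\in\Fc_t(U)\}$ is an interval starting at zero, possibly empty.
Its length $\tau_j$ is a function of $U_j$, and
\begin{equation}
\sum_jE\tau_j^2=\sum_j\int_0^c2t\pi_j(t)\,dt\le\frac{(1+c^2)s}{8d}\le\frac s{7d}.
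\label{eqn:tau}
\end{equation}
Note also that $R_t(U)$ is nondecreasing in each $U_j$.

(a)\ The matrix $\Pi_t-R_t(U)$ is a projection of rank at most $d|\Fc_t(U)|$.
Thus $0\le H(U)\le H$.
The trace of a product of two projections is at most the rank of either, so
$$
\|H-H(U)\|_F^2\le d\int_0^c\!\!\int_0^c|\Fc_{\max(t,t')}(U)|\,dt\,dt'=d\sum_j\tau_j^2 .
$$
Jensen's inequality and (\ref{eqn:tau}) give (a).

(b)\ Let $q(U)=\tr\{H(U)\Omega\}$, whose mean is $\qb$.
Suppose that $U_j$ is changed, so that $\tau_j$ becomes $\tau_j'$.
Then $R_t$ changes only on an interval of length $|\tau_j-\tau_j'|$, and there by plus or minus a projection of rank at most $d$.
As $\Omega\le I$, $q(U)$ changes by at most $d|\tau_j-\tau_j'|$.
Hence the $j$th Doob martingale difference of $q(U)$ is bounded by $dc\le1/2$ and has conditional variance at most $d^2E\tau_j^2$.
Using $e^t\le1+t+t^2$ for $|t|\le1$ and (\ref{eqn:tau}), we get
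$$
E_Ue^{-\theta q(U)}\le\exp(-\theta\qb+\theta^2ds/7).
$$
Apply Lemma \ref{lem:1} to $D=\theta H(U)$, which satisfies $\|D\|\le1/100$ and $\|D\|_F^2\le\theta^2s$, and average over $U$.
Since $14+1/7+\log\sqrt2<15$, this proves (b).

(d)\ Let $u'=u+\sum_{j\in O}z_j\zeta_j$ with $O$ nonempty and $|O|\log(eM/|O|)\le s$.
Put $\pi_0=\min(1,s/M)/(8d)$, and let $U^O$ be $U$ with the coordinates in $O$ set to zero.
The event that $U_j<\pi_0$ for all $j\in O$ is independent of $U^O$, and on it $H(U)=H(U^O)$.
Moreover, $H(U^O)z_j=0$ for $j\in O$, and $H(U^O)\le H(U)$ always.
Therefore
$$
e^{-\Lambda(u')}\ge\pi_0^{|O|}E_Ue^{-u^\top H(U^O)u}\ge\pi_0^{|O|}e^{-\Lambda(u)}.
$$
The roles of $u$ and $u'$ can be exchanged.
Since $|O|\le\min(s,M)$, we have $1/\pi_0\le8dM/|O|$, and so $|O|\log(1/\pi_0)\le s\{1+\log(8d)\}\le4ds$.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prp:core}(c)}

We examine the latent vectors one at a time and remove those that would increase the averaged residual sum of squares too much.
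Each removal is charged a penalty.
We show that $\Lambda(u)$ is at most the remaining sum of squares plus the penalties, and then bound an exponential moment of this total.
The removals are used only in the proof.

\medskip
{\bf 1. Truncation by leverage.}\ \
Let ${\cal H}$ be the finite-dimensional subspace of $L^2((0,c);\R^n)$ consisting of the step functions whose jumps occur only at eigenvalues of $H$.
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm, and $*$ for adjoints.
Put $\bar R_t=E_UR_t(U)$, so that $0\le\bar R_t\le\Pi_t$.
Define $J:\R^n\to{\cal H}$ by $(Jx)(t)=\bar R_t^{1/2}x$.
Then
\begin{equation}
J^*J=\Hb,\qquad |(Jz_j\eta_j)(t)|^2\le\ell_j(t)|\eta_j|^2,\qquad \sum_jE\|Jz_j\eta_j\|^2=\qb .
\label{eqn:J}
\end{equation}
Let $Y_j=\mu_j|\eta_j|^4$, so that $\Pr(Y_j>1)\le EY_j\le\mu_j$.
Split $Jz_j\eta_j=w_j+w_j'$, where
$$
w_j(t)=(Jz_j\eta_j)(t)\,1\{Y_j\ell_j(t)\le1\}.
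$$
Then $w_j'=0$ unless $Y_j>1$, and in that case $|\eta_j|>1$.
The function $f=\ell_j1\{Y_j\ell_j\le1\}$ is bounded by $\min(1,1/Y_j)$, whence
$$
\Big(\int_0^cf\Big)^2=2\int_0^cf(t)\int_0^tf(t')\,dt'\,dt\le\min(1,1/Y_j)\,\mu_j .
$$
By (\ref{eqn:J}), it follows that
\begin{equation}
\|w_j\|^4\le\min(1,Y_j).
\label{eqn:w}
\end{equation}

Define the nonrandom nonnegative operators on ${\cal H}$
$$
G_j'=E(|\eta_j|\,w_j'w_j'^*),\qquad G_j=Jz_jz_j^\top J^*+G_j',\qquad G=\sum_jG_j=JJ^*+\sum_jG_j' .
$$
We claim that
\begin{equation}
\|G\|\le2c,\qquad \tr(JJ^*G)\le3s .
\label{eqn:G}
\end{equation}
For $v\in{\cal H}$, the Cauchy-Schwarz inequality gives
$$
\langle v,w_j'\rangle^2\le c\,|\eta_j|^2\int_0^c|z_j^\top\bar R_t^{1/2}v(t)|^2dt .
$$
Since $E|\eta_j|^3\le1$ and $\sum_jz_jz_j^\top=I$, we get $\sum_jG_j'\le cI$.
Also $\|JJ^*\|=\|\Hb\|\le c$, which proves the first claim.
For the second, use $\ell_j^{1/2}\le\ell_j^{3/8}$ and (\ref{eqn:mu}) to obtain
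$$
|J^*w_j'|\le|\eta_j|\int_0^c\ell_j(t)^{1/2}dt\le|\eta_j|\int_0^c\mu_j^{3/8}t^{-3/4}dt=4c^{1/4}\mu_j^{3/8}|\eta_j| .
$$
On $\{Y_j>1\}$ we have $1\le\mu_j^{1/4}|\eta_j|$.
Hence
$$
\tr(JJ^*G_j')=E(|\eta_j|\,|J^*w_j'|^2)\le16c^{1/2}\mu_j^{3/4}E(|\eta_j|^3;Y_j>1)\le2\mu_j .
$$
Adding $\tr\{(JJ^*)^2\}=\|\Hb\|_F^2\le s$ proves (\ref{eqn:G}).

\medskip
{\bf 2. Sequential removal.}\ \
For $j=0,\ldots,M$, put $T_j=(I-34\sum_{i>j}G_i)^{-1}$.
Since $34\|G\|\le1/2$, and $1+t\le(1-t)^{-1}$ for $0\le t<1$ while $(1-t)^{-1}\le1+2t$ for $0\le t\le1/2$, we have
\begin{equation}
T_M=I,\qquad I\le T_j\le I+68G\le2I,\qquad T_{j-1}\ge T_j+34T_jG_jT_j .
\label{eqn:T}
\end{equation}
Starting from $x_0=0\in{\cal H}$, put $a_j=\langle T_jx_{j-1},w_j\rangle$ and proceed as follows for $j=1,\ldots,M$.
\begin{itemize}
\item If $|a_j|>1$, call $j$ {\it rejected}.
Put $x_j=x_{j-1}$, $\upsilon_j=1/(1+|\eta_j|^2)$ and $\pen_j=1+\log(2/\upsilon_j)$.
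\item If $|a_j|\le1$ and $Y_j>1$, call $j$ {\it truncated}.
Put $x_j=x_{j-1}+w_j$, $\upsilon_j=1/(8dY_j)$ and $\pen_j=\log(2/\upsilon_j)$.
\item Otherwise, call $j$ {\it kept}.
Put $x_j=x_{j-1}+w_j$ and $\pen_j=0$.
\end{itemize}
These quantities depend on $\eta_1,\ldots,\eta_j$ and not on $U$.
Let $\Phi=\|x_M\|^2+\sum_j\pen_j$.

\medskip
{\bf 3. Proof that $\Lambda(u)\le\Phi$.}\ \
Fix the $\eta_j$, and let $U'$ be an independent copy of $U$.
Put $\widetilde U_j=U_j$ if $j$ is kept, and $\widetilde U_j=\min(U_j,\upsilon_jU_j')$ otherwise.
In the latter case the density of $\widetilde U_j$ is at most $1+1/\upsilon_j\le2/\upsilon_j$.
Thus
$$
E_{U,U'}\,e^{-u^\top H(\widetilde U)u}\le e^{-\Lambda(u)}\prod_{j\text{ not kept}}(2/\upsilon_j),
$$
and Jensen's inequality gives
\begin{equation}
\Lambda(u)\le\sum_{j\text{ not kept}}\log(2/\upsilon_j)+E_{U,U'}\,u^\top H(\widetilde U)u .
\label{eqn:var}
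\end{equation}

For $j$ not rejected, let $\omega_j(t)=1\{Y_j\ell_j(t)\le1\}$.
For $j$ rejected, let
$$
\omega_j(t)=1-\frac{1\{\upsilon_jU_j'<\pi_j(t)\}}{\min\{1,\pi_j(t)/\upsilon_j\}},
$$
which has mean zero and variance at most $\upsilon_j/\pi_j(t)$.
In all cases, $\omega_j(t)\ne1$ implies $j\in\Fc_t(\widetilde U)$.
This is immediate for rejected $j$.
For the other $j$, $\omega_j(t)\ne1$ means that $j$ is truncated and $\pi_j(t)>1/(8dY_j)=\upsilon_j\ge\widetilde U_j$.

Put $u_t=\sum_j\omega_j(t)z_j\eta_j$, which does not depend on $U$.
Then $R_t(\widetilde U)u=R_t(\widetilde U)u_t$.
Since $\widetilde U\le U$, we obtain
$$
u^\top R_t(\widetilde U)u=u_t^\top R_t(\widetilde U)u_t\le u_t^\top R_t(U)u_t .
$$
Integrate over $t$, and average first over $U$ and then over $U'$.
The $\omega_j$ of the rejected indices are independent and centered, so
\begin{align*}
E_{U,U'}\,u^\top H(\widetilde U)u
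&\le E_{U'}\Big\|x_M+\sum_{j\text{ rejected}}\omega_j\,Jz_j\eta_j\Big\|^2\\
&\le\|x_M\|^2+\sum_{j\text{ rejected}}\upsilon_j|\eta_j|^2\int_0^c\frac{\ell_j(t)}{\pi_j(t)}\,dt .
\end{align*}
Each term of the last sum is at most $8dc\le1$.
With (\ref{eqn:var}), this proves $\Lambda(u)\le\Phi$.

\medskip
{\bf 4. The exponential moment of $\Phi$.}\ \
Let $\Delta_j=a_j+\langle w_j,T_jw_j\rangle/2$.
By (\ref{eqn:T}), $a_j\le\Delta_j\le a_j+\|w_j\|^2$.
Put $\Xi_j=\exp(\pen_j/2)$ if $j$ is rejected, and $\Xi_j=\exp(\Delta_j+\pen_j/2)$ otherwise.
We claim that
\begin{equation}
\Xi_j\le1+\Delta_j+4(1+|\eta_j|)a_j^2+30dY_j .
\label{eqn:step}
\end{equation}
The three cases are checked with the help of (\ref{eqn:w}).
\begin{itemize}
\item If $j$ is rejected, then $\Xi_j=\{2e(1+|\eta_j|^2)\}^{1/2}\le3(1+|\eta_j|)a_j^2$ and $1+\Delta_j\ge-a_j^2$.
\item If $j$ is truncated, then $-1\le\Delta_j\le2$ and $\Xi_j\le4e^2(dY_j)^{1/2}\le30dY_j$.
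\item If $j$ is kept, then $|\Delta_j|\le2$ and $e^{\Delta_j}\le1+\Delta_j+2\Delta_j^2\le1+\Delta_j+4a_j^2+4Y_j$.
\end{itemize}

Let $E_j$ denote expectation given $\eta_1,\ldots,\eta_{j-1}$, and put $v=T_jx_{j-1}$.
Since $Jz_j\eta_j$ is centered, and $w_j'$ vanishes unless both $Y_j>1$ and $|\eta_j|>1$,
$$
E_ja_j=-E_j\langle v,w_j'\rangle\le\tfrac12\{\Pr(Y_j>1)+E_j\langle v,w_j'\rangle^2\}\le\tfrac12\{\mu_j+\langle v,G_jv\rangle\}.
$$
From $a_j^2\le2\langle v,Jz_j\eta_j\rangle^2+2\langle v,w_j'\rangle^2$ and $E(|\eta_j|^2+|\eta_j|^3)\le2$, we similarly get
$$
E_j\{(1+|\eta_j|)a_j^2\}\le4|z_j^\top J^*v|^2+4\langle v,G_j'v\rangle=4\langle v,G_jv\rangle .
$$
Finally, $w_j=Jz_j\eta_j$ on $\{Y_j\le1\}$, and $\langle w_j,T_jw_j\rangle\le2$ always.
By (\ref{eqn:T}) and $\Cov(\eta_j)\le I$,
$$
E_j\langle w_j,T_jw_j\rangle\le E\|Jz_j\eta_j\|^2+68\,\tr(Jz_jz_j^\top J^*G)+2\mu_j .
$$
Substituting these three bounds into (\ref{eqn:step}) gives $E_j\Xi_j\le\exp\{\chi_j+17\langle v,G_jv\rangle\}$, where
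$$
\chi_j=\tfrac12E\|Jz_j\eta_j\|^2+34\,\tr(Jz_jz_j^\top J^*G)+32d\mu_j .
$$

Let ${\cal M}_j=\exp[\{\langle x_j,T_jx_j\rangle+\sum_{i\le j}\pen_i\}/2]$.
Then ${\cal M}_0=1$, ${\cal M}_M=e^{\Phi/2}$ and
$$
{\cal M}_j=\Xi_j\exp\Big[\Big\{\langle x_{j-1},T_jx_{j-1}\rangle+\sum_{i<j}\pen_i\Big\}\Big/2\Big].
$$
The last inequality in (\ref{eqn:T}) therefore yields $E_j{\cal M}_j\le e^{\chi_j}{\cal M}_{j-1}$.
By (\ref{eqn:mu}), (\ref{eqn:J}) and (\ref{eqn:G}),
$$
Ee^{\Lambda(u)/2}\le Ee^{\Phi/2}\le\exp\Big(\sum_j\chi_j\Big)\le\exp(\qb/2+102s+32ds),
$$
which proves (c).
\hfill$\Box$

\subsection{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}

{\bf Theorem \ref{thm:1}}.\ \
We may assume $C\ne0$.
First let $S\ge0$ and $\|S\|_F\le1$, and use the notation of Step 2 in Section \ref{sec:con}.
The nonzero eigenvalues of $H_i'=\theta_iS_i-H_i$ exceed $c$, and their squares sum to at most $s_i$.
Hence $0\le\tr(H_i'\Omega)\le s_i/c=200ds_i$.
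By construction,
$$
S=\sum_{i=0}^{i_*}\frac{\Hb_i+H_i'}{\theta_i}+S_{i_*+1},\qquad 0\le\tr(S_{i_*+1}\Omega)\le\sqrt n\,2^{-i_*-1}\le1 .
$$
Apply (\ref{eqn:dev}) and Proposition \ref{prp:core}(d) at each stage, noting that $\Nc_s\subset\Nc_{s_i}$.
Outside an event of probability at most $\sum_i2e^{-s-i}\le4e^{-s}$, we have, for all $u'\in\Nc_s(u)$,
\begin{equation}
|\qh_{S,s}(u')-\tr(S\Omega)|\le1+474d\sum_{i\ge0}2^{-i}\sqrt{s+i}\le1500d\sqrt s ,
\label{eqn:sum}
\end{equation}
because $\sum_i2^{-i}\sqrt{s+i}\le\sqrt s\sum_i2^{-i}(1+i/2)=3\sqrt s$.

Now let $S$ be symmetric with $\|S\|_F=1$.
For $l<n$, outside an event of probability $8e^{-l}$, the interval $\Ic_l$ contains $\tr(S\Omega)$ for all data in $\Nc_l(u)$.
The interval $\Ic_n$ always contains it.
Given $s\ge1$, put $l_0=\min(n,\lceil s\rceil+3)$.
Since $\sum_{l\ge s+3}8e^{-l}\le e^{-s}$, with probability at least $1-e^{-s}$ all of $\Ic_{l_0},\ldots,\Ic_n$ contain $\tr(S\Omega)$ for all data in $\Nc_s(u)$.
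The midpoint chosen in Step 3 then lies in $\Ic_{l_0}$.
Its error is at most $6000d\sqrt{s+4}\le14000d\sqrt s$.
Multiplication by $\|C\|_0$ completes the proof.
\hfill$\Box$

\medskip
{\bf Theorem \ref{thm:2}}.\ \
For $\alpha\in{\cal A}$ we have $\|C(\alpha)\|_0=1$.
Apply Theorem \ref{thm:1} at level $s+2k$ to each $C(\alpha)$.
Since $5^ke^{-2k}\le1$, with probability at least $1-e^{-s}$ the criterion in (\ref{eqn:see}) is at most $K_0d\sqrt{s+2k}$ at the true $\psi$, and hence also at $\psih$.
Thus, for all $\alpha\in{\cal A}$,
$$
|\alpha^\top B^{-1/2}A(\psih-\psi)|=\big|\tr[C(\alpha)\{\Sigma(\psih)-\Sigma(\psi)\}]\big|\le2K_0d\sqrt{s+2k}.
$$
Part (a) follows from $|x|\le2\max_{\alpha\in{\cal A}}|\alpha^\top x|$ and $V^{-1}=A^\top B^{-1}A$.
In part (b), $\tr\{C\Sigma(\psi)\}=\tr\{C\Sigma(0)\}+\alpha^\top\psi$ and $\|C\|_0^2=\alpha^\top V\alpha$, so Theorem \ref{thm:1} applies directly.
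\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:3}}

Let the columns of $\Gamma_0$ be an orthonormal basis of the orthogonal complement of the columns of $X$.
Put $\Omega(\phi)=\Gamma_0^\top\Sigma(\phi)\Gamma_0$, $\Omega_{(a)}=\Gamma_0^\top\Sigma_{(a)}\Gamma_0$ and $\Omega[h]=\sum_ah_a\Omega_{(a)}$.
Since $P(\phi)=\Gamma_0\Omega(\phi)^{-1}\Gamma_0^\top$, we have $\|h\|_\phi=\|\Omega(\phi)^{-1/2}\Omega[h]\Omega(\phi)^{-1/2}\|_F$.
Consequently,
\begin{equation}
\Omega(\phi)\le t\,\Omega(\phi')\quad\text{implies}\quad\|h\|_{\phi'}\le t\|h\|_\phi .
\label{eqn:comp}
\end{equation}
Also, $t\,\Omega_{(a)}\le\Omega(x)$ if and only if $t\le1/\rho_a(x)$, where $\rho_a(x)=\rho\{P(x)\Sigma_{(a)}\}>0$.
As $2/\rho_a(x)\le\phi_a(x)<4/\rho_a(x)$, it follows that $x\le\phi(x)$ and
$$
\Omega(x)\le\Omega(\phi(x))\le(4k+1)\Omega(x).
$$

Put $\psi^i=\psi+2^{-i}\lambda\one$, so that $\Omega(\psi^i)\le2\Omega(\psi^{i+1})$.
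Call $x\in(0,\infty)^k$ {\it $i$-good} if $\Omega(\psi^i)/2\le\Omega(x)\le2\Omega(\psi^i)$.
For such $x$ we have $\psi_a\Omega_{(a)}\le2\Omega(x)$, and therefore
\begin{equation}
\psi\le\phi(x),\qquad \Omega(\psi^i)/2\le\Omega(\phi(x))\le(8k+2)\Omega(\psi^i).
\label{eqn:good}
\end{equation}
Over the $i$-good points, each $\rho_a(x)$ varies by a factor of at most four.
Hence the nonrandom set ${\cal G}_i=\{\phi(x):x\text{ is $i$-good}\}$ has at most $3^k$ elements.

Apply (\ref{eqn:phi}) at level $s'=s+\log(2\cdot3^ki^*)$ to every $\phi\in{\cal G}_i$ with $i<i^*$, and at level $s''=s+\log(2\cdot3^k)$ to every $\phi\in{\cal G}_{i^*}$.
With probability at least $1-e^{-s}$, all these bounds hold for all data in $\Nc_s(y)$.
We work on this event.

The point $x_0=\lambda\one$ is $0$-good because $\psi\le\lambda\one$.
Suppose that $x_i$ is $i$-good for some $i<i^*$, and put $h=\psih^{\phi(x_i)}-\psi$.
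Then $\Omega(x_{i+1})-\Omega(\psi^{i+1})=\Omega[h]$.
By the definition of $r(\psi)$, (\ref{eqn:comp}) and (\ref{eqn:good}),
$$
\|\Omega(\psi^{i+1})^{-1/2}\Omega[h]\Omega(\psi^{i+1})^{-1/2}\|
\le\frac{\|h\|_{\psi^{i+1}}}{\sqrt{r(\psi)}}
\le4K_0(16k+4)\sqrt{\frac{\kappa(s'+2k)}{r(\psi)}} .
$$
Since $i^*\le4\log\lambda$, the right side is at most $1/2$ under (\ref{eqn:cond}) if $K=K(k,\kappa)$ is large enough.
Thus $x_{i+1}$ is $(i+1)$-good, and by induction $x_{i^*}$ is $i^*$-good.

Put $\widehat\phi=\phi(x_{i^*})$.
Since $2^{-i^*}\lambda\le1/\lambda$ and $\psi\in\Psi_\lambda$, we have $\Omega(\psi)\le\Omega(\psi^{i^*})\le2\Omega(\psi)$.
By (\ref{eqn:comp}) and (\ref{eqn:good}), for all $h$,
\begin{equation}
\|h\|_{\widehat\phi}/2\le\|h\|_\psi\le(16k+4)\|h\|_{\widehat\phi}.
\label{eqn:equiv}
\end{equation}
Hence $\|\psih^{\rm SG}-\psi\|_\psi\le4K_0(16k+4)\sqrt{\kappa(s''+2k)}\le K\sqrt s$, which is (a).

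For (b), put $\psi^\dagger=\psit$ if $\|\psit-\psih^{\rm SG}\|_{\widehat\phi}\le2(K+1)\sqrt s$, and $\psi^\dagger=\psih^{\rm SG}$ otherwise.
On the event above, (\ref{eqn:equiv}) gives
$$
\|\psi^\dagger-\psi\|_\psi\le\{K+2(16k+4)(K+1)\}\sqrt s .
$$
It also shows that $\psi^\dagger=\psit$ whenever $\|\psit-\psi\|_\psi\le\sqrt s$.
\hfill$\Box$

\subsection{Proofs of Propositions \ref{prp:low}--\ref{prp:two}}

{\bf Proposition \ref{prp:low}}.\ \
(a)\ A translation-invariant estimator is a function of $\Gamma_0^\top y$.
Let ${\rm Pr}_0$ and ${\rm Pr}_1$ be the laws of this vector at $\psi$ and $\psi+h$.
The eigenvalues $t_i$ of $\Omega(\psi)^{-1}\Omega[h]$ lie in $[-1/2,1/2]$, and $\sum_it_i^2=\|h\|_\psi^2=s$.
The Kullback-Leibler divergence of ${\rm Pr}_1$ from ${\rm Pr}_0$ is therefore ${\rm KL}=\sum_i\{t_i-\log(1+t_i)\}/2\le s/2$.
The Bretagnolle-Huber inequality states that ${\rm Pr}_0({\cal E})+{\rm Pr}_1({\cal E}^c)\ge e^{-{\rm KL}}/2$ for every event ${\cal E}$ (Tsybakov, 2009, Lemma 2.6).
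Let ${\cal E}$ be the event that the estimator is at least $\sigma\sqrt s/2$ away from $\alpha^\top\psi$.
Since $\alpha^\top h=\sigma\sqrt s$, one of the two error probabilities is at least $e^{-s/2}/4>e^{-s}$.

(b)\ Put $t=\{m/(8\delta)\}^{1/2}\ge35$.
Let $v_i$ be symmetric, with $v_i^2=t$ with probability $t^{-2}$ and $v_i^2=t/(t+1)$ otherwise.
Then $Ev_i^2=1$ and $Ev_i^4\le2$.
Exactly one $v_i^2$ equals $t$ with probability at least $8\delta(1-8\delta)\ge4\delta$.
Given such a $v$, the variable $\sum_iy_i^2-2m$ has mean at least $t-1-m/t\ge0.97t$ and variance at most $6m+4t\le0.12t^2$.
By Chebyshev's inequality, it is at least $t/2$ with probability greater than $1/4$.
Finally, $t/(2m)=(32m\delta)^{-1/2}$.
\hfill$\Box$

\medskip
{\bf Proposition \ref{prp:FH}}.\ \
Here $\Sigma_{(1)}=I$, and the $m-p$ nonzero eigenvalues of $P(\phi)$ lie between $1/(\phi+D_{\max})$ and $1/(\phi+D_{\min})$.
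This gives the bound on $r(\psi_1)$.
The second claim follows from $D_i\ge(1+D_i)/\lambda$.
\hfill$\Box$

\medskip
{\bf Proposition \ref{prp:two}}.\ \
For $\phi\in(0,\infty)^2$, the eigenvalues of $\Omega(\phi)^{-1}\Omega[h]$ are $f_i=(h_1\gamma_i+h_2)/(\phi_1\gamma_i+\phi_2)$.
They are the values of an affine function at the points $t_i=\phi_1\gamma_i/(\phi_1\gamma_i+\phi_2)$, and
$$
\frac{t_l-t_{l'}}{t_1-t_n}
=\frac{\gamma_l-\gamma_{l'}}{\gamma_1-\gamma_n}\cdot
\frac{(\phi_1\gamma_1+\phi_2)(\phi_1\gamma_n+\phi_2)}{(\phi_1\gamma_l+\phi_2)(\phi_1\gamma_{l'}+\phi_2)}\ge\varrho .
$$
Put $f_*=(\sum_if_i^2/l)^{1/2}$.
There are $i\le l$ and $i'\ge l'$ with $|f_i|\le f_*$ and $|f_{i'}|\le f_*$.
The affine function thus has absolute slope at most $2f_*/(t_l-t_{l'})$.
Hence $\max_i|f_i|\le f_*+2f_*/\varrho\le3f_*/\varrho$, which proves the first claim.

In the nested error regression model, the nonzero eigenvalues of $ZZ^\top$ are $n_1,\ldots,n_m$.
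For $l=\min(m,N-m)-p$, interlacing gives $\gamma_1\le n_{\max}$, $\gamma_l\ge n_{\min}$ and $\gamma_{l'}=0$.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prp:MC}}

Run Step 2 at level $s+3$, so that $s_i=s+3+i$, and omit Step 3.
At stage $i$, replace $E_U$ in both $\Lambda$ and $\Hb$ by an average over $N_i=\lceil100n\exp(602ds_i)\rceil$ fresh draws of $U$.
Call the results $\widetilde\Lambda_i$ and $\widetilde H_i$, and note that $0\le\widetilde H_i\le H_i$.
If $\|H_i-\widetilde H_i\|_F>\sqrt{s_i}/2$, stop and return zero.
Conditionally on the earlier draws, $H_i$ is fixed, satisfies (\ref{eqn:H}), and does not depend on the data.

By (\ref{eqn:dev}) and Proposition \ref{prp:core}(b) with $\theta=2$, outside an event of probability $3e^{-s_i}$ the data satisfy both (\ref{eqn:dev}) and
$$
E_Ue^{-2u^\top H_i(U)u}\le e^{-2\qb+61ds_i}\le e^{601ds_i}\big\{E_Ue^{-u^\top H_i(U)u}\big\}^2 .
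$$
For such data, Chebyshev's inequality gives $|\widetilde\Lambda_i-\Lambda_{H_i,s_i}|\le\log2$, except with probability $e^{-s_i}$.
Also $E\|\widetilde H_i-\Hb_i\|_F^2\le s_i/N_i$, so that $\|\widetilde H_i-\Hb_i\|_F\le(s_i/n)^{1/2}/10$, except with probability $e^{-s_i}$.
In that case the algorithm does not stop, since $7^{-1/2}+1/10<1/2$, and $|\tr\{(\widetilde H_i-\Hb_i)\Omega\}|\le\sqrt{s_i}/10$.

Thus $|\widetilde\Lambda_i-\tr(\widetilde H_i\Omega)|\le271ds_i$, except with probability $5e^{-s_i}$.
The derivation of (\ref{eqn:sum}) now applies with $\widetilde H_i$ in place of $\Hb_i$.
For $S_+$ and $S_-$ together, the error is at most $3000d\sqrt{s+3}\le K_0d\sqrt s$, and the failure probability is at most $10\sum_ie^{-s-3-i}\le e^{-s}$.

There are $O(\log n+1)$ stages, and each $N_i$ is bounded by a polynomial in $n$ and $e^s$.
For each draw, $R_t(U)$ takes at most $n+1$ values as $t$ varies, and each value is one least squares projection.
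\hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{AY} Agostinelli, C. and Yohai, V. J. (2016). Composite robust estimators for linear mixed models. {\it J. Amer. Statist. Assoc.}, 111, 1764--1774.
\bibitem{AC} Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. {\it Ann. Statist.}, 39, 2766--2794.
\bibitem{BS} Bai, Z. and Silverstein, J. W. (2010). {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\bibitem{Ca} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 1148--1185.
\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Ann. Statist.}, 44, 2695--2725.
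\bibitem{DE} Dicker, L. H. and Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. {\it Ann. Statist.}, 45, 386--414.
\bibitem{EB} Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.
\bibitem{FH} Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, 74, 269--277.
\bibitem{FB} Fischler, M. A. and Bolles, R. C. (1981). Random sample consensus. {\it Comm. ACM}, 24, 381--395.
\bibitem{GO} Gao, K. and Owen, A. B. (2017). Efficient moment calculations for variance components in large unbalanced crossed random effects models. {\it Electron. J. Statist.}, 11, 1235--1296.
\bibitem{Ja} Jacobson, D. H. (1973). Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. {\it IEEE Trans. Automat. Control}, 18, 124--131.
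\bibitem{Ji} Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. {\it Ann. Statist.}, 24, 255--286.
\bibitem{KLSU} Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. {\it Proc. 32nd Conference on Learning Theory}.
\bibitem{KSTC} Kubokawa, T., Sugasawa, S., Tamae, H. and Chaudhuri, S. (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.
\bibitem{LM} Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. {\it Found. Comput. Math.}, 19, 1145--1190.
\bibitem{MZ} Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$-$L_2$ norm equivalence. {\it Ann. Statist.}, 48, 1648--1664.
\bibitem{Ol} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probab. Theory Related Fields}, 166, 1175--1194.
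\bibitem{OR} Oliveira, R. I. and Rico, Z. F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. {\it Ann. Statist.}, 52, 1953--1977.
\bibitem{Pi} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.\ 5. \'Ecole Polytechnique.
\bibitem{PR} Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, 85, 163--171.
\bibitem{RK} Rao, C. R. and Kleffe, J. (1988). {\it Estimation of Variance Components and Applications}. North-Holland.
\bibitem{RW} Richardson, A. M. and Welsh, A. H. (1995). Robust restricted maximum likelihood in mixed linear models. {\it Biometrics}, 51, 1429--1439.
\bibitem{RV} Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. {\it Electron. Commun. Probab.}, 18, no.\ 82.
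\bibitem{Ts} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\end{document}
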